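# Optimal quadratizations of k-out-of-n functions, up to one auxiliary variable

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratization expresses a function of $n$ binary variables as the minimum of a quadratic polynomial over auxiliary binary variables. Boros, Crama and Rodríguez-Heck showed that $\lceil\log n\rceil$ auxiliary variables suffice for the exact $k$-out-of-$n$ and at least $k$-out-of-$n$ functions. For the latter, their lower bound is $\lceil\log k\rceil-1$. We raise it to $\lceil\log n\rceil-1$ for all $2\le k\le n$, and we prove the same bound for every exact $k$-out-of-$n$ function. New constructions attain this bound in large ranges, including the at least $k$-out-of-$n$ functions with $k\ge2$ and $5\le n\le\frac34\,2^{\lceil\log n\rceil}$. In contrast, the at least $k$-out-of-$n$ function needs exactly $\log n$ auxiliary variables when $n$ is a power of two and $k\notin\{0,n/2,n\}$ is even. Finally, for $n\ge2$, all but five symmetric 0-1 valued functions need at least $\lceil\log(n+1)\rceil-2$ auxiliary variables, and this bound is attained.

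**Keywords** pseudo-Boolean functions · quadratic binary optimization · symmetric functions · lower bounds

**Mathematics Subject Classification** 90C09 · 90C20 · 06E30

## 1 Introduction.

A common way to minimize a pseudo-Boolean function $f:\{0,1\}^n\to\mathbb R$ is to lower its degree to two by adding variables, and then to call a quadratic solver. Each new variable enlarges the problem, so one wants to know how many are needed. We use the framework of Anthony, Boros, Crama and Gruber [2].

**Definition 1** A quadratic polynomial $g(x,y)$ is a *quadratization* of $f$ with $m$ *auxiliary variables* if $f(x)=\min_{y\in\{0,1\}^m}g(x,y)$ for every $x\in\{0,1\}^n$. We write $\operatorname{aux}(f)$ for the least possible $m$.

Quadratizations always exist [7], and the largest value of $\operatorname{aux}(f)$ is $\Theta(2^{n/2})$ [2]. Structured functions can be much cheaper. One auxiliary variable suffices for a negative monomial [4]. Ishikawa [6] used about $n/2$ for the positive monomial, and Anthony et al. [1] used about $n/2$ for the functions $f_{=k}$ and $f_{\ge k}$, which test whether exactly $k$, or at least $k$, of the variables equal one.

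The best bounds that we know of are due to Boros, Crama and Rodríguez-Heck [3]. They proved that the positive monomial needs exactly $\lceil\log n\rceil-1$ auxiliary variables. Their main constructions [3, Theorems 7 and 8] give
$$\operatorname{aux}(f_{=k}),\ \operatorname{aux}(f_{\ge k})\ \le\ U:=\max(\lceil\log k\rceil,\lceil\log(n-k)\rceil)\ \le\ \lceil\log n\rceil. \tag{1}$$
They also proved $\operatorname{aux}(f_{=k})\ge U-1$ and $\operatorname{aux}(f_{\ge k})\ge\lceil\log k\rceil-1$, and asked for the remaining gap to be closed.

For $f_{\ge k}$ with fixed $k$, this gap is unbounded: when $k=2$, the lower bound is $0$ and the upper bound is about $\log n$. The lower bounds in [3] use only the zero set of a nonnegative function, as does the recent method of Friedl et al. [5] for quadratic penalties. The zero set is not enough here. Indeed, the formula of [3, Theorem 9] for a monomial of degree $k$, applied to the sum of all $n$ variables, defines a nonnegative function with the same zeros as $f_{\ge k}$ and has only $\lceil\log k\rceil-1$ auxiliary variables.

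We show that $\operatorname{aux}(f_{\ge k})\ge\lceil\log n\rceil-1$ for all $2\le k\le n$. The proof uses the fact that the $2^m$ polynomials $g(\cdot,y)$ have the same quadratic part. Its basic step fixes two variables so that one of these polynomials becomes unnecessary. No symmetry of $g$ is assumed. The induction is in the style of gate elimination in circuit complexity (see [8]). It is guided by the second differences of $f$, which were used to construct quadratizations in [1], following work of Fix.

Section 2 summarizes the results. Section 3 proves the main lower bounds, and Section 4 gives matching constructions. Section 5 identifies cases where one more variable is needed.

## 2 Definitions, notations and summary of results.

Throughout, $n\ge2$, logarithms are in base two, and $l=\lceil\log n\rceil$. We identify $x\in\{0,1\}^n$ with a subset of $[n]=\{1,\dots,n\}$, and write $X+i$ and $X-i$ for adding and removing an element. We put $|x|=\sum_i x_i$ and $\bar x=(1-x_1,\dots,1-x_n)$.

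**Definition 2** A function $f$ is *symmetric* if $f(x)=r(|x|)$ for some $r$. Its *second differences* are
$$d_t=r(t+1)-2r(t)+r(t-1),\qquad 1\le t\le n-1.$$
Let $d^*=\max_t d_t$. An index $t$ with $d_t=d^*$ is a *peak*.

**Definition 3** For $0\le k\le n$, the *Exact $k$-out-of-$n$* function $f_{=k}$ and the *At least $k$-out-of-$n$* function $f_{\ge k}$ are the indicator functions of $|x|=k$ and of $|x|\ge k$.

The function $f_{\ge0}$ is constant, and $f_{\ge1}=1-\prod_i\bar x_i$ needs at most one auxiliary variable [4]. Our main result covers all the other cases.

**Theorem 1** *Let $f=f_{\ge k}$ with $2\le k\le n$, or $f=f_{=k}$ with $0\le k\le n$. Then*
$$\lceil\log n\rceil-1\le\operatorname{aux}(f)\le\lceil\log n\rceil .$$

The upper bound is (1). The lower bound is proved in Corollary 1 and Theorem 3. Table 1 lists the main ranges in which we determine the exact value.

**Table 1** Exact values. For $f_{\ge k}$ we assume $k\ge2$ and $n\ge5$.

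| Function | Range | aux | Reference |
|---|---|---|---|
| $f_{\ge k}$ | $n\le\frac34 2^l$ | $l-1$ | Corollary 3 |
| $f_{\ge k}$ | an explicit fraction $\frac23+o(1)$ of the pairs $(n,k)$ with given $l$ | $l-1$ | Corollary 3 |
| $f_{\ge k}$ | $n=2^l$, $k$ even, $k\notin\{n/2,n\}$ | $l$ | Theorem 8 |
| $f_{=k}$ | $\max(k,n-k)\le2^{l-1}$ | $l-1$ | Theorem 3 and (1) |
| $f_{=k}$ | $k=o(n)$, for a set of $n$ of density one | $l-1$ | Corollary 4 |

The method also gives a sharp lower bound for general symmetric 0-1 valued functions (Corollary 2 and Theorem 7).

## 3 Lower bounds.

### 3.1 Representations by affine pieces.

A *representation* of $f$ with $N$ *pieces* is an identity on $\{0,1\}^n$ of the form
$$f=Q+\min(A_1,\dots,A_N),\qquad Q(x)=\sum_{i<j}q_{ij}x_ix_j,$$
where the pieces $A_1,\dots,A_N$ are affine. We put $q_{ji}=q_{ij}$. A quadratization with $m$ auxiliary variables gives a representation with $2^m$ pieces, one for each $y$.

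Fix a representation of a symmetric function $f$, and let $F=f-Q$. The *slack* of a piece $A$ is $\varepsilon_A=A-F\ge0$. The piece is *tight* at $X$ if $\varepsilon_A(X)=0$. It is *idle* on a face of the cube if it is tight nowhere on that face. At every point, some piece is tight.

Since $A$ is affine, for distinct $i,j\notin S$ we have
$$\varepsilon_A(S)+\varepsilon_A(S+i+j)-\varepsilon_A(S+i)-\varepsilon_A(S+j)=q_{ij}-d_{|S|+1}. \tag{2}$$
In particular, $N\ge2$ unless all the $d_t$ are equal. If $\lambda$ is the coefficient of $x_i$ in $A$ and $i\notin X$, then
$$\begin{aligned}\lambda&\ge F(X+i)-F(X)&&\text{if $A$ is tight at }X,\\ \lambda&\le F(X+i)-F(X)&&\text{if $A$ is tight at }X+i.\end{aligned} \tag{3}$$

Let $H$ be the graph on $[n]$ whose edges are the pairs $ij$ with $q_{ij}\ge d^*$. We use two operations.

- *Complementation.* Substituting $\bar x$ for $x$ gives a representation of $f(\bar x)$ with the same $N$, $q_{ij}$ and $H$. A peak $t$ becomes a peak $n-t$.
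- *Restriction.* Fixing some variables gives a representation of the restricted function with the same $q_{ij}$ on the free variables. Idle pieces may be deleted. If $n'$ variables remain free and $b$ are fixed to one, a peak $t$ survives as $t-b$ provided that $1\le t-b\le n'-1$. When some peak survives, $d^*$ is unchanged, no new peaks appear, and $H$ is replaced by an induced subgraph.

**Lemma 1** *Let $t$ be a peak and $|S|=t-1$. For each piece $A$, the vertices $i\notin S$ such that $A$ is tight at $S+i$ form a clique of $H$. Hence $[n]\setminus S$ is covered by $N$ cliques.*

*Proof* If $A$ is tight at $S+i$ and $S+j$, the left-hand side of (2) is nonnegative. □

The next lemma supplies idle pieces.

**Lemma 2** *Let $i$ be a vertex of $H$ with neighborhood $P$.*

*(a) There is a piece $A$ with the following property. Whenever $j\in P$ and $A$ is tight at a set $X$ containing neither $i$ nor $j$, we have $X\subseteq P-j$ and $q_{ij}=d^*$, the integers $|X|+1,\dots,|P|$ are all peaks, and $A$ is tight at $X+i$.*

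*(b) Let $j\in P$. If $q_{ij}>d^*$ or $|P|$ is not a peak, then some piece is idle on the face $x_i=x_j=0$.*

*(c) Suppose that $t$ is the only peak, and that there is no edge $uv$ for which a piece is idle on $x_u=x_v=0$. Then every component of $H$ is an isolated vertex or a clique on $t+1$ vertices.*

*Proof* For $X\subseteq[n]-i$, put
$$\varphi(X)=F(X+i)-F(X)=r(|X|+1)-r(|X|)-\sum_{u\in X}q_{iu}.$$
Let $X_0$ minimize $\varphi$. Choose a piece $A$ that is tight at $X_0+i$, and let $\lambda$ be its coefficient of $x_i$. For $X$ and $j$ as in (a), (3) gives $\varphi(X)\le\lambda\le\varphi(X_0)$. Thus $X$ also minimizes $\varphi$, and $A$ is tight at $X+i$.

If $X$ contained some $u\notin P$, then replacing $u$ by $j$ would decrease $\varphi$, because $q_{iu}<d^*\le q_{ij}$. So $X\subseteq P-j$. Now add the elements of $P\setminus X$ one at a time. Adding $u$ to the current set $Y$ changes $\varphi$ by $d_{|Y|+1}-q_{iu}\le0$. By minimality all these changes vanish, so $d_{|Y|+1}=q_{iu}=d^*$ at each step. This proves (a), and (b) follows.

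For (c), suppose $P\neq\emptyset$. For each $j\in P$ there is a set $X$ as in (a). Since the peak is unique, $|P|=t$ and $X=P-j$. So $A$ is tight at $P+i-j$ for all $j\in P$. Lemma 1 with $S=P+i-j-j'$ shows that any two vertices $j,j'\in P$ are adjacent. Thus every nonempty neighborhood is a clique of size $t$, which gives (c). □

### 3.2 At least k-out-of-n functions.

We first treat a peak at $1$, where a slightly stronger bound is needed later.

**Lemma 3** *If $1$ is the only peak and $H$ has $\omega$ components of odd order, then $2N\ge n+\omega$.*

*Proof* We use induction on $n$. If all degrees are at most one, then $H$ has $(n+\omega)/2$ components, and Lemma 1 with $S=\emptyset$ applies. Otherwise, let $i$ have degree at least two and let $j$ be a neighbor. If $n=3$, then $\omega=1$, and $N\ge2$ since $d_1\ne d_2$. If $n\ge4$, fix $x_i=x_j=0$ and delete the idle piece given by Lemma 2(b). Removing two adjacent vertices does not decrease the number of odd components, so $2(N-1)\ge n-2+\omega$. □

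**Theorem 2** *Every representation of a symmetric function with a unique peak has at least $n/2$ pieces.*

*Proof* We use induction on $n$. The case $n=2$ is trivial. For $n=3,4$ the $d_t$ are not all equal, so $N\ge2$.

Let $n\ge5$. By complementation, assume that the peak satisfies $t\le n/2$. Then $t\le n-3$, so the peak survives when at most two variables are fixed to zero. If $n$ is even, fixing one variable to zero gives $2N\ge n-1$, hence $2N\ge n$. So assume that $n$ is odd.

If some piece is idle on a face $x_i=x_j=0$, induction gives $2(N-1)\ge n-2$. Otherwise, by Lemma 2(c), all components of $H$ are cliques of order $1$ or $t+1$. There are three cases.

1. If $t=1$, apply Lemma 3.
2. If $t=2$, all components have odd order, and there are at least two of them. Fix any variable to one. The only peak is now $1$, and an odd component remains. Lemma 3 gives $2N\ge(n-1)+1$.
3. Let $t\ge3$. If $H$ has no edge, Lemma 1 gives $N\ge n-t+1>n/2$. Otherwise take an edge $ij$. The degree of $i$ is $t$, and $t\ne n-t$ because $n$ is odd. Lemma 2(b), applied to $f(\bar x)$, gives a piece that is idle on $x_i=x_j=1$. The peak survives on this face as $t-2$, so induction gives $2(N-1)\ge n-2$. □

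**Corollary 1** *For $2\le k\le n$, $\operatorname{aux}(f_{\ge k})\ge\lceil\log n\rceil-1$.*

*Proof* Here $d_{k-1}=1$ and every other $d_t$ is at most zero. Theorem 2 gives $2^m\ge n/2$. □

### 3.3 Exact k-out-of-n functions.

These functions may have two peaks. For them, the product argument used for parity in [3, Theorem 5] gives the required bound.

**Theorem 3** *For $0\le k\le n$, $\operatorname{aux}(f_{=k})\ge\lceil\log n\rceil-1$.*

*Proof* Given a quadratization $g$, let $R(x)=\prod_{y\in\{0,1\}^m}g(x,y)$. This polynomial has degree at most $2^{m+1}$. It is positive when $|x|=k$ and vanishes elsewhere on the cube. The coefficient of $x_1\cdots x_n$ in its multilinear form is
$$\sum_{X\subseteq[n]}(-1)^{n-|X|}R(X)=(-1)^{n-k}\sum_{|X|=k}R(X)\ne0 .$$
Hence $2^{m+1}\ge n$. □

### 3.4 Symmetric Boolean functions.

**Theorem 4** *If a symmetric function does not have three consecutive peaks, then each of its representations has at least $(n+1)/4$ pieces.*

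*Proof* We use induction on $n$. The claim is trivial for $n\le3$. For $4\le n\le7$ the $d_t$ are not all equal, so $N\ge2$.

Let $n\ge8$. By Theorem 2 we may assume that there are at least two peaks. By complementation, assume that the smallest peak satisfies $t<n/2$. Then $t\le n-5$, so this peak survives when at most four variables are fixed to zero. If a piece is idle on such a face, induction gives $4(N-1)\ge n-3$, as required. Suppose that this never happens.

Then no vertex of $H$ has degree three or more. Indeed, by fixing at most two of its neighbors to zero, we could make its degree a positive integer that is not a peak. Lemma 2(b) would then give an idle piece after two more variables are fixed.

If $H$ has no edge, Lemma 1 gives $N\ge n-t+1>n/2$. Otherwise some vertex has degree $1$ or $2$. This degree is a peak by Lemma 2(b), so $t\le2$. Cliques have at most three vertices, so Lemma 1 gives $N\ge(n-1)/3\ge(n+1)/4$. □

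**Corollary 2** *Let $f:\{0,1\}^n\to\{0,1\}$ be symmetric, and different from the five functions*
$$0,\qquad 1,\qquad 1-\prod_i x_i,\qquad 1-\prod_i\bar x_i,\qquad 1-\prod_i x_i-\prod_i\bar x_i .$$
*Then $\operatorname{aux}(f)\ge\lceil\log(n+1)\rceil-2$.*

*Proof* The function $r$ is not identically zero, but it vanishes somewhere in $\{1,\dots,n-1\}$. Some zero in this range is therefore adjacent to a one, so $d^*>0$. It follows that $r(t)=0$ at every peak. The middle one of three consecutive peaks would then have $d_t=0$, which is impossible. Apply Theorem 4. □

By [4], each of the five exceptions needs at most two auxiliary variables.

## 4 Upper bounds.

As in [3], our constructions use the polynomial $\binom u2=u(u-1)/2$. On the integers, it equals $0$ at $u\in\{0,1\}$, equals $1$ at $u\in\{-1,2\}$, and is larger elsewhere.

### 4.1 At least k-out-of-n functions.

In [3], one auxiliary variable records on which side of the threshold $|x|$ lies. We read this information from two binary digits, which allows the two sides to have unequal lengths.

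**Theorem 5** *Let $l\ge3$, $M=2^{l-2}$ and $j\in\{1,3\}$. Put*
$$\theta_1=y_{l-1}+y_{l-2}-y_{l-1}y_{l-2},\qquad \theta_3=y_{l-1}y_{l-2}.$$
*If $k\le jM$ and $n-k<(4-j)M$, then*
$$g(x,y)=\binom{|x|-k+jM-\sum_{i=1}^{l-1}2^iy_i}{2}+\theta_j$$
*is a quadratization of $f_{\ge k}$ with $l-1$ auxiliary variables.*

*Proof* Put $u=|x|-k+jM$ and $Y=\sum_i2^iy_i$. Then $0\le u<2^l$, and $Y$ ranges over the even integers in this interval. Also, $\theta_j$ is the indicator of $Y\ge jM$.

For $Y=2\lfloor u/2\rfloor$, the first term of $g$ vanishes. Since $jM$ is even, $Y\ge jM$ is then equivalent to $|x|\ge k$, so $g=f_{\ge k}(x)$. For every other $Y$, we have $g\ge1\ge f_{\ge k}(x)$. □

**Corollary 3** *Let $n\ge5$, $2\le k\le n$ and $M=2^{l-2}$. Then $\operatorname{aux}(f_{\ge k})=l-1$ in each of the following cases:*

1. *$k\le M$ and $n-k<3M$;*
2. *$k\le2M$ and $n-k\le2M$;*
3. *$k\le3M$ and $n-k<M$.*

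*These cases cover every $k\ge2$ when $n\le3M$. As $l\to\infty$, they cover a fraction $\frac23+o(1)$ of the pairs $(n,k)$ with $2^{l-1}<n\le2^l$.*

*Proof* Combine Corollary 1 with Theorem 5 in the first and third cases, and with (1) in the second. If $n\le3M$, the three cases apply when $k\le M$, $M<k\le2M$ and $k>2M$, respectively.

In the coordinates $(k/M,(n-k)/M)$, the region $2M<n\le4M$ has area $6$. The three rectangles lie in $n\le4M$. Their union has area $6$ and contains the triangle $n\le2M$, of area $2$. The limiting fraction is therefore $4/6$. □

### 4.2 Exact k-out-of-n functions.

Here we choose weights whose subset sums fill a long interval, except for a single integer.

**Theorem 6** *Let $\alpha\ge1$, $\beta\ge2$ and $\gamma\ge0$ be integers, and put $p=2^\alpha$ and $D=p(2^\beta-1)+1$. If*
$$0\le k\le p(2^{\beta-1}-1)\qquad\text{and}\qquad 0\le n-k\le D(2^\gamma-\beta+2)-p-1,$$
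*then $\operatorname{aux}(f_{=k})\le\alpha+\beta+\gamma-1$.*

*Proof* Let $m=\alpha+\beta+\gamma-1$, and let $w_1,\dots,w_m$ be the numbers
$$2^i\ \ (1\le i<\alpha),\qquad D-p2^i\ \ (0\le i<\beta),\qquad D2^i\ \ (0\le i<\gamma).$$
Put $c=p+D(\beta-2)$ and
$$g(x,y)=\binom{|x|-k+c-\sum_i w_iy_i}{2}.$$
Let $T$ be the set of subset sums of $1,w_1,\dots,w_m$. Then $\min_y g(x,y)=0$ exactly when $|x|-k+c\in T$.

Each integer $\rho$ with $1-D\le\rho<p$ is uniquely of the form $b-pu$ with $0\le b<p$ and $0\le u<2^\beta$. Let $\sigma(\rho)$ be the number of ones in the binary expansion of $u$. By the choice of weights,
$$T=\{\rho+Dh:\ 1-D\le\rho<p,\ \ \sigma(\rho)\le h<\sigma(\rho)+2^\gamma\}.$$
The hypothesis on $n-k$ implies $\beta-2<2^\gamma$. We check three facts.

1. *$c\notin T$.* The only admissible $\rho$ congruent to $c$ modulo $D$ is $p-D$. It has $u=2^\beta-1$ and $\sigma(\rho)=\beta$, whereas $c=\rho+D(\beta-1)$.
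2. *Every integer $z$ with $c-p(2^{\beta-1}-1)\le z<c$ is in $T$.* Write $z=\rho+D(\beta-2)$. Then $u\le2^{\beta-1}-2$, so $\sigma(\rho)\le\beta-2<2^\gamma$.
3. *Every integer $z$ with $c<z<D2^\gamma$ is in $T$.* Write $z=\rho+Dh$ with $p-D\le\rho<p$. If $\rho=p-D$, then $h\ge\beta=\sigma(\rho)$. Otherwise $h\ge\beta-1\ge\sigma(\rho)$. For the upper limit, $\rho\ge0$ implies $h<2^\gamma$, while $\rho<0$ implies $h\le2^\gamma$ and $\sigma(\rho)\ge1$.

Since $c+n-k<D2^\gamma$, we get $\min_yg=0$ for $|x|\ne k$, and $\min_yg\ge1$ for $|x|=k$. Finally, $c-1\in T$ and $c\notin T$ force $\sum_iw_iy_i=c-2$ for some $y$. This choice gives $g=1$ when $|x|=k$. □

For example, $\binom{|x|-3y_1-5y_2-7y_3}{2}$ is an optimal quadratization of $f_{=2}$ on $13$ variables, where (1) gives four auxiliary variables.

**Corollary 4** *Let $\beta\ge2$ be an integer with $3\beta<l$. If $\min(k,n-k)\le2^{l-2\beta-2}$ and $n\le(1-2^{1-\beta})2^l$, then $\operatorname{aux}(f_{=k})=l-1$. Consequently, for any sequence $k=k(n)=o(n)$, this equality holds for a set of $n$ of natural density one.*

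*Proof* By complementation, assume $k\le n-k$. Take $\gamma=2\beta$ and $\alpha=l-3\beta$. Then $p(2^{\beta-1}-1)\ge2^{l-2\beta-2}$ and $D2^\gamma\ge(1-2^{-\beta})2^l$. Moreover,
$$D(\beta-2)+p+1\le(\beta-1)D\le(\beta-1)2^{l-2\beta}\le2^{l-\beta}.$$
Theorems 6 and 3 now give the equality.

If $k=o(n)$ and $\beta$ is fixed, the condition on $k$ holds for all large $n$. The integers violating the condition on $n$ have upper density at most $2^{3-\beta}$. Let $\beta\to\infty$. □

### 4.3 Symmetric Boolean functions.

**Theorem 7** *For every $n\ge2$, the indicator function of $|x|\equiv0$ or $3\pmod4$ attains the bound of Corollary 2.*

*Proof* This function is not one of the five exceptions. Let $m=\lceil\log(n+1)\rceil-2$, and consider
$$g(x,y)=\binom{|x|-1-4\sum_{i=1}^m2^{i-1}y_i}{2}.$$
The sum can take the value $\lfloor|x|/4\rfloor$, and this value minimizes $g$. The minimum is $1,0,0,1$ when $|x|\equiv0,1,2,3\pmod 4$, respectively. □

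## 5 Further lower bounds.

The upper value in Theorem 1 also occurs. To show this, we study equality in Theorem 2.

**Lemma 4** *Let $k$ be even, with $2\le k\le n=2N$. In every representation of $f_{\ge k}$ with $N$ pieces, all the $q_{ij}$ equal $1$.*

*Proof* We treat $f_{\ge k}(x)$ and $f_{\ge k}(\bar x)$ together, by induction on $N$. Here $d^*=1$, the unique peak $t$ is odd, and we may assume $t\le n/2$. For $N=1$, apply (2). Let $N\ge2$, so that $t\le n-3$.

Call an edge $ij$ of $H$ *removable* if some piece is idle on $x_i=x_j=0$, or if $t\ge3$ and some piece is idle on $x_i=x_j=1$. We use two facts.

- By induction, every pair disjoint from a removable edge has coefficient $1$.
- By Lemma 2(b), a non-removable edge has coefficient $1$, and both its ends have degree $t$. If $t\ge3$, they also have degree $n-t$ by complementation, so $n=2t$.

*Case 1: $t=1$ and $H$ contains a triangle $abc$.* Its three edges are removable, so every pair with at most one end in the triangle has coefficient $1$. For $v$ outside the triangle, $cv$ is then a removable edge, which gives $q_{ab}=1$. Likewise $q_{ac}=q_{bc}=1$.

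*Case 2: $t=1$ and $H$ has no triangle.* We derive a contradiction. After subtracting an affine function from $f$ and from all pieces, we have $r(0)=r(1)=0$, $r(2)=1$, $r(4)\le3$ and $d_3=0$.

By Lemma 1, each piece is tight at exactly two singletons, and these pairs form a perfect matching of $H$. Write $A_e$ for the piece of a matching edge $e$. Equation (2) shows that if $q_e=1$, then $A_e$ is tight at $\emptyset$ and at $e$. It also shows, for distinct matching edges $e,e'$, that
$$\text{no piece is tight at both $e$ and $e\cup e'$.} \tag{4}$$

Suppose that $q_e>1$. Then $e$ is removable, so the other vertices form a clique. Hence $N=2$, and the other matching edge has $q_{e'}=1$. The piece $A_{e'}$ is not tight at $e\cup e'$, by (4). It is not tight at $e$, by (2) with $S=\emptyset$. So $A_e$ is tight at both, contradicting (4). Thus $q_e=1$ for all matching edges.

Choose distinct matching edges $e,e'$ maximizing $C=\sum_{a\in e,\,b\in e'}q_{ab}$, and let $X=e\cup e'$. By (4), neither $A_e$ nor $A_{e'}$ is tight at $X$. Any other piece $A_{e''}$ has the form $\sum_a\lambda_ax_a$, with $\lambda_v=0$ for $v\in e''$. Evaluating at $\{a,v\}$ gives $\lambda_a+q_{av}\ge1$ for $a\in X$ and $v\in e''$. Summing these eight inequalities and using the maximality of $C$, we get $2\sum_{a\in X}\lambda_a+2C\ge8$. Therefore
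$$(Q+A_{e''})(X)=2+C+\sum_{a\in X}\lambda_a\ge6>r(4).$$
No piece is tight at $X$, a contradiction.

*Case 3: $t\ge3$ and no edge is removable.* The graph $H$ has an edge, since otherwise $N\ge n-t+1>n/2$. So $n=2t$. By Lemma 2(c), $H$ consists of a clique $K$ of order $t+1$ and a set $I$ of $t-1\ge2$ isolated vertices.

Choose $S\subset K$ of size $t-1$, a vertex $v\in K\setminus S$, and distinct $i,j\in S$. By Lemma 1, the $t$ sets $S+u$ with $u\in I+v$ require $t$ different pieces. By Lemma 2(a) and complementation, there is a piece that is tight at no set containing $i$ and $j$, except possibly $I+i+j$. This piece is tight at none of the sets $S+u$. So $N\ge t+1$, a contradiction.

*Case 4: $t\ge3$ and some edge $uv$ is removable.* Then $K=[n]-u-v$ is a clique with at least four vertices, and all its coefficients equal $1$. If all edges of $K$ are removable we are done, since every pair is disjoint from one of them.

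Otherwise, $n-3\le t=n/2$, so $n=6$ and $t=3$. If some edge $ab$ of $K$ were removable, the other two vertices of $K$ would have degree five, and all edges of $K$ would be removable. So none is. We may assume that $f=f_{\ge4}$, $K=\{1,2,3,4\}$ and $q_{56}\ge1$.

Lemma 2(a) at vertex $1$, and its complemented form at vertex $2$, give pieces $A$ and $A'$ as follows.

- For $j\in K-1$, the piece $A$ is tight at $K-j$. Among the sets avoiding $1$ and $j$, it is tight exactly at $K-1-j$.
- For $j\in K-2$, the piece $A'$ is tight at $\{j,5,6\}$. Among the sets containing $2$ and $j$, it is tight exactly at $\{2,j,5,6\}$.

These pieces differ at $\{2,4\}$. Since $q_{23}=d_3$, equation (2) with $S=\{1,4\}$ shows that $A$ is tight at $K$. Since $q_{56}>d_2=d_5=0$, it also shows that $A$ is not tight at $[6]$, and that $A'$ is not tight at $\{3\}$.

Hence the third piece is tight at $\{3\}$, $\{2,4,5\}$, $\{2,4,6\}$ and $[6]$. By (3), its coefficient $\lambda$ of $x_3$ satisfies
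$$\lambda\le0,\qquad\lambda\ge-1-q_{35},\qquad\lambda\ge-1-q_{36},\qquad\lambda\le-3-q_{35}-q_{36}.$$
The last three inequalities give $2\lambda\ge\lambda+1$, which contradicts the first. □

The lower bounds so far count pieces only. The final step also uses that, in a quadratization, the coefficient of $x_1$ is an affine function of $y$.

**Theorem 8** *Let $n=2^l$, and let $k$ be even with $2\le k\le n$. Then*
$$\operatorname{aux}(f_{\ge k})=\begin{cases}l-1&\text{if }k\in\{n/2,n\},\\ l&\text{otherwise.}\end{cases}$$

*Proof* For $k=n/2$, use (1) and Corollary 1. For $k=n$, the function is the positive monomial, treated in [3]. Now let $k<n$, and suppose that $l-1$ auxiliary variables suffice. By (1), it is enough to show that $k=n/2$.

There are $N=n/2$ pieces, so all $q_{ij}=1$ by Lemma 4. Hence $F(X+i)-F(X)=\delta_{|X|}$, where $\delta_t=-t$ for $t\ne k-1$, and $\delta_{k-1}=\delta_{k-2}$. If a piece is tight at nested sets of sizes $s<t$, then (3) gives $\delta_s\le\delta_{t-1}$. So either $t=s+1$ or $(s,t)=(k-2,k)$.

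Take a maximal chain $X_0\subset\dots\subset X_n$ and omit $X_k$. Each piece is tight at no more than two of the remaining $2N$ sets, and two such sets have consecutive sizes. The pieces must therefore partition these sets into the pairs $\{X_t,X_{t+1}\}$ with
$$t\in J=\{0,2,\dots,k-2\}\cup\{k+1,k+3,\dots,n-1\}.$$

Given $t\in J$, choose the chain so that $X_{t+1}=X_t\cup\{1\}$. Then some piece has coefficient $-t$ at $x_1$. As $|J|=N$, the coefficient $\lambda(y)$ of $x_1$ takes exactly the values in $-J$.

Since $\lambda$ is affine, $\lambda(y)+\lambda(\bar y)$ is constant, so $J$ is symmetric about its midpoint. Consecutive elements of $J$ differ by $2$, apart from one gap of $3$. That gap must be the middle one, which means that $k=n/2$. □

## 6 Conclusions

The number of auxiliary variables needed for $f_{=k}$, and for $f_{\ge k}$ with $k\ge2$, is always $\lceil\log n\rceil-1$ or $\lceil\log n\rceil$. In particular, the constructions of [3] are within one variable of optimal even for constant $k\ge2$. For $f_{\ge k}$, both values occur infinitely often for each fixed even $k\ge2$.

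We have not decided between the two values for every pair $(n,k)$. For $f_{\ge k}$, about one third of the pairs remain open. For $f_{=k}$, we do not know whether $\lceil\log n\rceil$ variables are ever necessary.
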